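\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Xs}{\mathcal X^\star}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}{\mathbf r}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Nr}[1]{\|#1\|_{\br}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\sgn}{sgn}

\title{The Law of the Limit Point in Distributed Optimization\\ over Noisy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a convex problem has many solutions, the two-time-scale decentralized gradient method with noisy links converges to a random one. We study the law of this limit for Gaussian link noise, time-varying networks, and gradient and mixing step-sizes of orders $t^{-\nu}$ and $t^{-\mu}$. We show that, throughout the known convergence region and for all Lipschitz convex costs, every set of optimizers of positive relative volume is reached with positive probability. Whether a set of zero volume can be reached depends on the gap between the two time-scales. For costs with $\theta$-H\"older subgradients and quadratic growth, the law is equivalent to Lebesgue measure on the relative interior of the optimal set whenever $\nu-\mu\ge 1/(4+2\theta)$. For every smaller gap, two agents on a fixed link can converge exactly to the midpoint of a segment of optimizers with positive probability. The critical gap is thus $1/4$ for nonsmooth costs and $1/6$ for costs with Lipschitz gradients.
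\end{abstract}

\section{Introduction}

Many estimation and learning tasks ask a network of agents to minimize a weighted sum of private convex costs. Such problems often have a continuum of solutions, as in median estimation or regression with dependent features. The solutions have the same cost but may give different predictions, so it matters which of them an algorithm returns.

The distributed subgradient method~\cite{NO} alternates local descent with averaging. Over imperfect links, a second diminishing step-size is used to damp the received messages. Almost sure convergence of the resulting two-time-scale method was proved for constrained problems over i.i.d.\ networks in~\cite{SN}, under random quantization in~\cite{DMR}, and for convex costs over time-varying networks by Reisizadeh, Gokhale, Touri, and Mohajer~\cite{RGTM}. Convergence rates appear in~\cite{RTM,DIMIX}. Recent work gives iteration budgets under link noise~\cite{Mich} and last-iterate bounds for decentralized stochastic subgradient methods~\cite{WYD}. These results do not distinguish one optimizer from another. The central limit theorem of~\cite{BFH} describes fluctuations around an isolated stable equilibrium.

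Random limits are better understood when the network average is a martingale. In noisy consensus~\cite{KM}, the limit is an affine function of the noise. For networks of reinforced processes, it has no interior atoms~\cite{ACG}. In optimization, however, the agents disagree, so they evaluate their gradients away from the optimal set, and this creates a drift \emph{along} that set. A standard method for proving that a law has a density despite an irregular drift~\cite{FP,Rom} needs the remaining drift to be of smaller order than the remaining noise. Here it can be of the same order, or much larger.

In this paper, we ask which sets of optimizers the agents reach with positive probability. We prove that the drift can never keep the agents out of a set of positive volume, however much it exceeds the noise. We then find the exact step-sizes for which it can concentrate probability on an interior set of zero volume, including the critical case. To our knowledge, neither question has been studied for this method.

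Our proofs use convexity to replace the dynamics by a non-expansive one whose limit has the same null sets. The limit then becomes a $1$-Lipschitz function of a shift of the noise, and a fixed point argument shows that this function covers a ball. The replacement is an asymptotic coupling in the sense of~\cite{HMS}. Obtaining densities from Lipschitz functions of Gaussian noise is an idea of Bouleau and Hirsch~\cite{BH}. The step from a uniformly positive chance of escape to almost sure avoidance follows Pemantle~\cite{Pem}.

Section~\ref{sec:form} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} collects four lemmas, which are proved in the Appendix. Sections~\ref{sec:p1}--\ref{sec:p3} prove the three theorems, and Section~\ref{sec:conc} concludes.

{\bf Notation.} States are row vectors in $\R^d$. For $U,U'\in\R^{n\times d}$ with rows $U_i,U_i'$ and a positive stochastic vector $\br$, let $\langle U,U'\rangle_{\br}=\sum_i r_i\langle U_i,U'_i\rangle$, with norm $\Nr{\cdot}$. The matrix $\Pi=I-\one\br^T$ is an orthogonal projection for this inner product. We write $\ri$ for relative interior, and $|S|$ for the Lebesgue measure of $S$ within the affine hull of the optimal set. Positive constants $c,C$ may change from line to line and do not depend on time.

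\section{Problem Formulation}\label{sec:form}

\subsection{Problem Statement}
A group of $n\ge2$ agents seeks to minimize $f=\sum_i r_if_i$ over $\R^d$. Denote the minimum by $f^\star$ and the optimal set by $\Xs$. As in~\cite{RGTM}, agent $i$ updates its state by
\[
x_i(t+1)=(1-\beta(t))x_i(t)+\beta(t)\Big(\sum_jW_{ij}(t)x_j(t)+e_i(t)\Big)-\alpha(t)g_i(x_i(t)),
\]
where $e_i(t)$ is the link noise and $g_i$ is a Borel selection of $\partial f_i$. Stacking the rows gives
\begin{equation}\label{eq:X}
X(t+1)=A(t)X(t)+\beta(t)E(t)-\alpha(t)G(t),\qquad A(t)=(1-\beta(t))I+\beta(t)W(t).
\end{equation}
The initial state and the matrices $W(t)$ are deterministic, and $\F_t$ is generated by $E(1),\dots,E(t-1)$. A bar denotes the $\br$-weighted average of the rows, as in $\bar x=\br^TX$ and $\bar e=\br^TE$.

\subsection{Assumptions}
\begin{asm}[Noise]\label{a1}
The matrices $E(t)$ are i.i.d.\ centered Gaussian vectors of $\R^{n\times d}$ with a nonsingular covariance $\Sigma$.
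\end{asm}
\begin{asm}[Connectivity]\label{a2}
Each $W(t)$ is non-negative, $W(t)\one=\one$, and $\br^TW(t)=\br^T$. Its nonzero entries are at least some $\eta>0$. For some $B$, the union of the graphs of any $B$ consecutive matrices is strongly connected.
\end{asm}
\begin{asm}[Costs]\label{a3}
Each $f_i$ is convex, with subgradients of norm at most $L$. The set $\Xs$ has dimension $k\ge1$.
\end{asm}
\begin{asm}[Step-sizes]\label{a4}
We have $\alpha(t)=\alpha_0t^{-\nu}$ and $\beta(t)=\beta_0t^{-\mu}$, where $\alpha_0>0$, $0<\beta_0\le1$, and
\[
(\mu,\nu)\in\mathcal R:=\{\tfrac12<\mu<1,\ \tfrac12(1+\mu)<\nu\le1\}.
\]
\end{asm}
Under Assumptions~\ref{a1}--\ref{a4}, there is a random $\tilde x\in\Xs$ such that $x_i(t)\to\tilde x$ almost surely for all $i$ \cite[Proposition~1]{RGTM}. Its law is our object of study. The next assumption is not needed for our first theorem.

\begin{asm}[Regularity of order $\theta$]\label{a5}
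Let $\theta\in[0,1]$.
\begin{enumerate}[(a)]
\item There is $K$ such that $\|g-g'\|\le K\|x-x'\|^\theta$ whenever $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$. For $\theta=0$ this holds automatically, with $K=2L$.
\item Each point of $\Xs$ has a neighborhood on which $f-f^\star\ge m\dist^2(\cdot,\Xs)$ for some $m>0$. If $\nu=1$, we require $m\alpha_0\ge\frac14$.
\end{enumerate}
\end{asm}

\section{Main Results}\label{sec:main}

We begin with a lower bound that holds on the whole convergence region.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a4} hold. For every compact $\mathcal K\subset\ri\Xs$ and every $q>1$, there is $c>0$ such that
\[
\Pr[\tilde x\in S]\ge c\,|S|^q\qquad\text{for all Borel sets }S\subset\mathcal K.
\]
In particular, $\Pr[\tilde x\in S]>0$ for every Borel set $S\subset\Xs$ with $|S|>0$.
\end{theorem}

The converse holds when the two time-scales are far enough apart.

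\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a5} hold, and suppose that
\begin{equation}\label{eq:gap}
\nu-\mu\ge\frac1{4+2\theta}.
\end{equation}
Then, for every Borel set $S\subset\ri\Xs$, we have $\Pr[\tilde x\in S]=0$ if and only if $|S|=0$.
\end{theorem}

Condition~\eqref{eq:gap} cannot be weakened at any point of $\mathcal R$.

\begin{theorem}\label{t3}
Let $\theta\in[0,1]$, and let the step-sizes satisfy Assumption~\ref{a4} but not~\eqref{eq:gap}. Take $n=d=2$, $\br=\frac12\one$, and $W(t)=\frac12\one\one^T$. There are differentiable costs satisfying Assumptions~\ref{a3} and~\ref{a5}, with $\Xs=[-1,1]\times\{0\}$, such that
\[
\Pr[\tilde x=(0,0)]>0
\]
for every initial state and every noise satisfying Assumption~\ref{a1}.
\end{theorem}

Thus, for the problems of regularity $\theta$, inequality~\eqref{eq:gap} is necessary and sufficient both for the absence of interior atoms and for equivalence with Lebesgue measure on $\ri\Xs$.

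\begin{remark}
The threshold can be read off as follows. The noise still to come at time $t$ has size $t^{1/2-\mu}$. Different local gradients keep the agents a distance of order $\alpha/\beta$ apart. This can produce a force of order $(\alpha/\beta)^{1+\theta}$ along $\Xs$, and hence a remaining displacement of order $t\alpha(\alpha/\beta)^{1+\theta}$. The two sizes agree exactly when~\eqref{eq:gap} is an equality.
\end{remark}

\begin{remark}
The region $\mathcal R$ is a triangle, and the critical line for $\theta=0$ is its median from $(\frac12,\frac34)$ to $(\frac34,1)$. The latter point is the one singled out in~\cite{RGTM} for its mean-square rate on strongly convex costs, so the equality case in Theorem~\ref{t2} is of practical interest.
\end{remark}

\begin{remark}
If each $f_i$ is a maximum of finitely many affine functions, as in the experiments of~\cite{RGTM}, the conclusion of Theorem~\ref{t2} holds on all of $\mathcal R$. Indeed, near a point $b\in\ri\Xs$ we have $\partial f_i(x)\subset\partial f_i(b)$. While all agents are near $b$, the average subgradient therefore lies in $\partial f(b)$, which is orthogonal to $\Xs$. If they stay there from time $T$ on, then $\tilde x$ is the projection of $\bar x(T)+\sum_{s\ge T}\beta(s)\bar e(s)$ onto the affine hull of $\Xs$, and this projection has a density. A countable union over $b$ and $T$, together with Theorem~\ref{t1}, gives the claim.
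\end{remark}

\section{The Preliminaries}\label{sec:prelim}

By Jensen's inequality, $A(t)$ is non-expansive in $\Nr\cdot$. It also commutes with $\Pi$. The first lemma is a version of the contraction estimate in \cite[Lemma~1]{RGTM}.

\begin{lemma}\label{l1}
For all $s\ge t\ge1$ and $U\in\R^{n\times d}$,
\[
\Nr{A(s-1)\cdots A(t)\Pi U}\le Ce^{-c(s^{1-\mu}-t^{1-\mu})}\Nr U .
\]
Moreover, for any fixed $c>0$ and $a\ge0$,
\[
e^{-c(s^{1-\mu}-t^{1-\mu})}\le C\,\frac ts,\qquad \sum_{j=1}^s j^{-a}e^{-c(s^{1-\mu}-j^{1-\mu})}\le Cs^{\mu-a}.
\]
\end{lemma}

The second is a discrete form of the Cameron--Martin--Girsanov theorem.

\begin{lemma}\label{l2}
Let $H(t)$ be $\F_t$-measurable, with $\sum_t\Nr{H(t)}^2\le h$ for a constant $h$. For every $q>1$ and every measurable set $\mathcal D$ of noise sequences,
\[
\Pr[E+H\in\mathcal D]\le e^{C_qh}\Pr[E\in\mathcal D]^{1/q},\qquad
\Pr[E\in\mathcal D]\le e^{C_qh}\Pr[E+H\in\mathcal D]^{1/q},
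\]
where $C_q$ depends only on $q$, $\Sigma$, and $\br$.
\end{lemma}

The third treats the average of the local subgradients as an inexact subgradient of $f$, as is done for smooth costs in~\cite{JXM}.

\begin{lemma}\label{l3}
Let Assumption~\ref{a5}(a) hold, and let $g_i\in\partial f_i(w_i)$. For all $y\in\R^d$ and $z\in\Xs$,
\[
\Big\langle\sum_ir_ig_i,\,y-z\Big\rangle\ge f(y)-f^\star-K\Big(\sum_ir_i\|w_i-y\|^2\Big)^{(1+\theta)/2}.
\]
\end{lemma}

In the last lemma, $V$ is a $k$-dimensional Euclidean space and $\Ball(o,\ell)$ is its closed ball with center $o$ and radius $\ell$.

\begin{lemma}\label{l4}
Let $\Psi:V\to V$ be $1$-Lipschitz, and suppose that $\|\Psi(w)-w-o\|\le\ell/2$ for all $w\in\Ball(0,\ell)$. Then, for every Borel set $S\subset V$,
\[
|\Psi^{-1}(S)\cap\Ball(0,\ell)|\ge|S\cap\Ball(o,\ell/2)|.
\]
\end{lemma}

\section{Proof of Theorem~\ref{t1}}\label{sec:p1}

We first pass to a non-expansive dynamics. We then bound its disagreement and its drift along $\Xs$, and turn these bounds into a lower bound on the law of its limit. We keep $\theta$ general for later use. Assumption~\ref{a5}(b) is not used in this section, so Theorem~\ref{t1} corresponds to $\theta=0$.

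\subsection{Reduction to a Non-Expansive Dynamics}
Let $\Prox_t$ apply the proximal map of $\alpha(t)f_i$ to the $i$-th row of a matrix. This map is non-expansive in $\Nr\cdot$. Consider
\begin{equation}\label{eq:Y}
Y(t+1)=A(t)\Prox_t(Y(t))+\beta(t)E(t),\qquad Y(1)=X(1).
\end{equation}
Write $\Prox_t(Y(t))=Y(t)-\alpha(t)G'(t)$. The $i$-th row of $G'(t)$ is a subgradient of $f_i$ at the $i$-th row of $\Prox_t(Y(t))$, so $\Nr{G'(t)}\le L$.

\begin{prop}\label{p1}
Almost surely, $Y(t)\to\one\tilde y$ for some $\tilde y\in\Xs$. For every $q>1$ there is $C$ such that, for all Borel sets $S$,
\[
\Pr[\tilde x\in S]\le C\Pr[\tilde y\in S]^{1/q},\qquad \Pr[\tilde y\in S]\le C\Pr[\tilde x\in S]^{1/q}.
\]
\end{prop}

\begin{proof}
In this proof only, we drive~\eqref{eq:Y} by $E+H$, where $H$ is defined recursively. Omitting the argument $t$, put
\[
\Delta=X-Y,\qquad \Xi=\Delta-\alpha(G-G'),\qquad \beta H=\alpha(A-I)G+\frac1tA\Xi .
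\]
Then $H(t)$ is $\F_t$-measurable, and subtracting the two updates gives $\Delta(t+1)=(1-1/t)A\Xi$.

Since $X-\Prox_t(Y)=\Xi+\alpha G$, monotonicity of subdifferentials gives $\langle G-G',\Xi+\alpha G\rangle_\br\ge0$. Therefore
\[
\Nr\Delta^2\ge\Nr\Xi^2-2\alpha^2\langle G-G',G\rangle_\br+\alpha^2\Nr{G-G'}^2\ge\Nr\Xi^2-\alpha^2L^2 .
\]
It follows that $t^2\Nr{\Delta(t+1)}^2\le(t-1)^2\Nr{\Delta(t)}^2+L^2t^2\alpha^2(t)$. Summing shows that $\Nr{\Delta(t)}^2$ and $\Nr{\Xi(t)}^2$ are at most $Ct^{1-2\nu}$ on every sample path. In particular, $\Delta(t)\to0$. Using $\Nr{(A-I)G}\le2L\beta$, we also get
\[
\Nr{H(t)}^2\le C\big(t^{-2\nu}+t^{-1-2(\nu-\mu)}\big),
\]
which is summable.

Let $\mathcal D_S$ be the set of noise sequences for which~\eqref{eq:Y} converges to $\one z$ with $z\in S$. Since $\Delta(t)\to0$, the events $\{\tilde x\in S\}$ and $\{E+H\in\mathcal D_S\}$ agree almost surely. Lemma~\ref{l2}, applied to the complement of $\mathcal D_{\Xs}$, gives the convergence. Applied to $\mathcal D_S$, it gives the two inequalities.
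\end{proof}

It is therefore enough to prove Theorems~\ref{t1} and~\ref{t2} for $\tilde y$. Note that $\{Y(t)\}$ is a Markov chain, and that $Y(t)$ has an everywhere positive density for $t\ge2$.

\subsection{The Limit as a Lipschitz Function of a Noise Shift}
Fix a point of $\ri\Xs$ and translate it to the origin. Let $V$ be the span of $\Xs$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Choose $R>0$ with $\Ball(0,4R)\subset\Xs$. Define
\[
\kappa=\mu-\tfrac12,\qquad \sigma^2(t)=\sum_{s\ge t}\beta^2(s),\qquad M(t)=\sum_{s\ge t}\beta(s)\bar e(s).
\]
Then $ct^{-\kappa}\le\sigma(t)\le Ct^{-\kappa}$.

Fix $t\ge2$ and a matrix $Y$ with average $\bar y$. We write $\Pr_{t,Y}$ for probabilities when~\eqref{eq:Y} is started from $Y$ at time $t$. For $w\in V$, let $Y^w(s)$, $s\ge t$, be the trajectory with this start and with the shifted noise
\begin{equation}\label{eq:shift}
E(s)+\frac{\beta(s)}{\sigma^2(t)}\one w .
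\end{equation}
The squared $\br$-norms of the shifts sum to $\|w\|^2/\sigma^2(t)$. One step increases $\Nr{Y^w-Y^{w'}}$ by at most $\|w-w'\|\beta^2(s)/\sigma^2(t)$. Hence
\begin{equation}\label{eq:lip}
\Nr{Y^w(s)-Y^{w'}(s)}\le\|w-w'\|\qquad\text{for all }s\ge t .
\end{equation}

By Proposition~\ref{p1}, the Markov property, and Lemma~\ref{l2}, for Lebesgue-almost every $Y$ and each fixed $w$ the trajectory converges almost surely to consensus at a point of $\Xs$. For a given noise sequence, the set of pairs $(Y,w)$ for which this happens is closed, by non-expansiveness. Using a countable dense set of pairs, we see that almost surely it happens for all $(Y,w)$. We denote the limit point by $\Psi(w)$. By~\eqref{eq:lip}, the random map $\Psi:V\to V$ is $1$-Lipschitz.

\subsection{Disagreement among the Agents}
Let $\delta^w(s)=\Nr{\Pi Y^w(s)}$, and set
\[
\omega(t)=t^{-(\nu-\mu)}+t^{-\mu/2},\qquad \chi(t)=t\,\alpha(t)\,\omega^{1+\theta}(t).
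\]
On $\mathcal R$ we have $2\nu-\mu>1$ and $\nu+\mu/2>1$. Thus $\chi(t)$ is comparable to a negative power of $t$, and $\sum_{s\ge t}\alpha(s)\omega^{1+\theta}(s)\le C\chi(t)$.

The projection $\Pi$ removes the shift~\eqref{eq:shift}, so
\[
\Pi Y^w(s+1)=A(s)\Pi Y^w(s)+\beta(s)\Pi E(s)-\alpha(s)A(s)\Pi G'(s).
\]
Unroll this recursion and apply Lemma~\ref{l1}. The initial term is at most $C(t/s)\Nr{\Pi Y}$. The subgradient terms sum to at most $Cs^{\mu-\nu}$. The noise terms are independent, and their sum has second moment at most $Cs^{-\mu}$. Hence, if $\Nr{\Pi Y}\le J\omega(t)$ with $J\ge1$, then
\begin{equation}\label{eq:delta}
\E[\delta^w(s)^2]\le CJ^2\omega^2(s)\qquad\text{for all }s\ge t .
\end{equation}

Let $\bar g^w(s)$ be the average of the rows of $G'(s)$ along $Y^w$, and let $\xi^w(s)=K(\delta^w(s)+L\alpha(s))^{1+\theta}$. Lemma~\ref{l3} and~\eqref{eq:delta} give, for every $z\in\Xs$,
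\begin{equation}\label{eq:basic}
\langle\bar g^w(s),\bar y^w(s)-z\rangle\ge f(\bar y^w(s))-f^\star-\xi^w(s),\qquad \E[\xi^w(s)]\le CJ^2\omega^{1+\theta}(s).
\end{equation}
The constants do not depend on $t$, $Y$, or $w$. The same bounds hold for the unshifted trajectory started at time $1$, for which we drop the superscript.

\subsection{Drift along the Optimal Set}
The average state satisfies
\begin{equation}\label{eq:mean}
\bar y^w(s+1)=\bar y^w(s)+\beta(s)\bar e(s)+\frac{\beta^2(s)}{\sigma^2(t)}w-\alpha(s)\bar g^w(s).
\end{equation}
Put $o=P\bar y+PM(t)$. Projecting~\eqref{eq:mean} onto $V$ and summing gives
\begin{equation}\label{eq:rem}
\Psi(w)-w-o=-\sum_{s\ge t}\alpha(s)P\bar g^w(s).
\end{equation}

\begin{prop}\label{p2}
For every $J\ge1$ there is a constant $C_J$ with the following property. Suppose that $t\ge2$, $\|\bar y\|\le R$, $\Nr{\Pi Y}\le J\omega(t)$, and $0<\ell\le R$. Then there is an event $\mathcal A$ with
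\begin{equation}\label{eq:A}
\Pr[\mathcal A^c]\le\frac{C_J}{\ell}\big(\|Q\bar y\|^2+\chi(t)+\sigma^2(t)\big)
\end{equation}
such that, for every $q>1$ and every Borel set $S\subset V$,
\begin{equation}\label{eq:key}
\E\big[1_{\mathcal A}\,|S\cap\Ball(o,\ell/2)|\big]\le|\Ball(0,\ell)|\;e^{C_q\ell^2/\sigma^2(t)}\;{\Pr}_{t,Y}[\tilde y\in S]^{1/q}.
\end{equation}
\end{prop}

\begin{proof}
Write $\mathcal E=\|Q\bar y\|^2+\chi(t)+\sigma^2(t)$. Fix $w\in\Ball(0,\ell)$, and let $\tau$ be the first $s\ge t$ with $\|P\bar y^w(s)\|>3R$. For $s<\tau$, the point $P\bar y^w(s)+Ru$ lies in $\Xs$ for every unit vector $u\in V$. Use it as $z$ in~\eqref{eq:basic}, with $u$ in the direction of $P\bar g^w(s)$. This gives
\[
R\,\|P\bar g^w(s)\|\le\langle\bar g^w(s),Q\bar y^w(s)\rangle+\xi^w(s).
\]
Since $Qw=0$ and $\alpha\le C\beta$, equation~\eqref{eq:mean} yields, on $\{s<\tau\}$,
\[
\E\big[\|Q\bar y^w(s+1)\|^2\mid\F_s\big]\le\|Q\bar y^w(s)\|^2-2R\alpha(s)\|P\bar g^w(s)\|+2\alpha(s)\xi^w(s)+C\beta^2(s).
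\]
Summing over $s$ and using~\eqref{eq:basic}, we obtain
\[
\E[D]\le C_J\,\mathcal E,\qquad\text{where }D=\sum_{t\le s<\tau}\alpha(s)\|P\bar g^w(s)\| .
\]

Suppose that $D\le\ell/4$ and that all partial sums of $M(t)$ have norm at most $R/2$. If $\tau$ were finite, then~\eqref{eq:mean} would give $\|P\bar y^w(\tau)\|\le R+R/2+R+R/4<3R$. Hence $\tau=\infty$, and the left side of~\eqref{eq:rem} has norm at most $\ell/4$. By the inequalities of Markov and Doob, and since $\ell\le R$,
\begin{equation}\label{eq:one}
\Pr\big[\|\Psi(w)-w-o\|>\ell/4\big]\le C_J\,\mathcal E/\ell .
\end{equation}

Choose an $(\ell/8)$-net of $\Ball(0,\ell)$ whose size depends only on $k$. Let $\mathcal A$ be the event that $\|\Psi(w)-w-o\|\le\ell/4$ at every point of the net. Then~\eqref{eq:A} follows from~\eqref{eq:one} by a union bound. The map $w\mapsto\Psi(w)-w-o$ is $2$-Lipschitz, so on $\mathcal A$ its norm is at most $\ell/2$ throughout the ball. By Lemma~\ref{l4} and Fubini's theorem, the left side of~\eqref{eq:key} is at most
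\[
\int_{\Ball(0,\ell)}\Pr[\Psi(w)\in S]\,dw .
\]
Lemma~\ref{l2}, applied to the shift~\eqref{eq:shift}, bounds the integrand by $e^{C_q\ell^2/\sigma^2(t)}\Pr_{t,Y}[\tilde y\in S]^{1/q}$.
\end{proof}

\subsection{The Lower Bound on the Law}
Take $\theta=0$, $J=1$, and $\ell=R$. Fix a large $t$, and let $\mathcal O$ be the nonempty open set of matrices $Y$ with $\|\bar y\|<\min\{R/8,\sigma(t)\}$ and $\Nr{\Pi Y}<\omega(t)$. Since $\chi$ and $\sigma$ tend to zero, we can choose $t$ so that, for all $Y\in\mathcal O$, the event $\mathcal A\cap\{\|M(t)\|\le R/8\}$ has probability at least $\frac12$. On this event, $\Ball(o,R/2)\supset\Ball(0,R/4)$. Thus~\eqref{eq:key} gives
\[
{\Pr}_{t,Y}[\tilde y\in S]\ge c\,|S|^q\qquad\text{for all }Y\in\mathcal O\text{ and all Borel }S\subset\Ball(0,R/4).
\]
As $\Pr[Y(t)\in\mathcal O]>0$, the same bound holds for $\Pr[\tilde y\in S]$ with a smaller $c$.

A compact set $\mathcal K\subset\ri\Xs$ is covered by a finite number $N$ of such balls, and one of them contains a part of $S$ of measure at least $|S|/N$. So the bound holds for all Borel $S\subset\mathcal K$. Proposition~\ref{p1} transfers it to $\tilde x$ with exponent $q^2$, and $q>1$ was arbitrary. The last claim of the theorem follows because the relative boundary of a convex set has measure zero. \qed

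\section{Proof of Theorem~\ref{t2}}\label{sec:p2}

By Theorem~\ref{t1} and Proposition~\ref{p1}, it remains to show that $\Pr[\tilde y\in S]=0$ whenever $S\subset\ri\Xs$ and $|S|=0$. We keep the local coordinates of Section~\ref{sec:p1}, and we shrink $R$ so that Assumption~\ref{a5}(b) holds on $\{\|x\|\le R\}$. For $T\ge2$, let
\[
\Omega_t=\{\|\bar y(s)\|\le R\text{ for }T\le s\le t\},\qquad \Omega=\bigcap_{t\ge T}\Omega_t .
\]
Countably many events of this form cover $\{\tilde y\in\ri\Xs\}$, up to a null set. It therefore suffices to prove that $\Pr[\Omega\cap\{\tilde y\in S\}]=0$.

Condition~\eqref{eq:gap} is equivalent to $1-\nu-(1+\theta)(\nu-\mu)\le-\kappa$. Also, $1-\nu-\mu/2<-\kappa$ on $\mathcal R$. Together these give
\begin{equation}\label{eq:chi}
\chi(t)\le C\sigma(t).
\end{equation}

\subsection{Distance to the Optimal Set}
Let $\rho(t)=\dist(\bar y(t),\Xs)$. Apply~\eqref{eq:basic} with $z$ equal to the projection of $\bar y(t)$ onto $\Xs$. On $\Omega_t$ we get
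\[
\E[\rho^2(t+1)\mid\F_t]\le(1-2m\alpha(t))\rho^2(t)+2\alpha(t)\xi(t)+C\beta^2(t).
\]
By Assumption~\ref{a5}(b), $2m\alpha(t)\ge1/(2t)$ for large $t$. By~\eqref{eq:basic} and~\eqref{eq:chi}, the sequence $a(t)=\E[1_{\Omega_t}\rho^2(t)]$ then satisfies
\[
a(t+1)\le\Big(1-\frac1{2t}\Big)a(t)+Ct^{-1-\kappa}.
\]
Since $\kappa<\frac12$, it follows that $a(t)\le Ct^{-1/2}\sum_{s\le t}s^{-1/2-\kappa}\le C\sigma(t)$.

For $J\ge1$, define
\[
\mathcal G_t=\big\{\|\bar y(t)\|\le R,\ \ \delta(t)\le J\omega(t),\ \ \|Q\bar y(t)\|^2\le J\sigma(t)\big\}\in\F_t .
\]
We have $\|Q\bar y(t)\|\le\rho(t)$. Markov's inequality and~\eqref{eq:delta} therefore give
\begin{equation}\label{eq:tight}
\Pr[\Omega\setminus\mathcal G_t]\le C/J\qquad\text{for all }t\ge T,
\end{equation}
where $C$ does not depend on $J$.

\subsection{Escape from a Null Set}
Fix $J$. On $\mathcal G_t$, we apply Proposition~\ref{p2} with $Y=Y(t)$ and $\ell=\Lambda\sigma(t)$. By~\eqref{eq:chi}, the right side of~\eqref{eq:A} is at most $C_J(J+C)/\Lambda$. Choose $\Lambda$, independently of $t$, so that this is at most $\frac12$. For large $t$ we have $\ell\le R$, as required.

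Now use~\eqref{eq:key} with $q=2$ and the set $V\setminus S$. Since $|S|=0$, its left side is at least $2^{-k-1}|\Ball(0,\ell)|$. By the Markov property, for all large $t$,
\[
\Pr[\tilde y\notin S\mid\F_t]\ge4^{-k-1}e^{-2C_2\Lambda^2}\qquad\text{on }\mathcal G_t .
\]
The right side is a positive constant. By L\'evy's zero-one law, the left side tends to zero almost surely on $\{\tilde y\in S\}$. Hence $\Pr[\mathcal G_t\cap\{\tilde y\in S\}]\to0$. With~\eqref{eq:tight}, this gives $\Pr[\Omega\cap\{\tilde y\in S\}]\le C/J$. Letting $J\to\infty$ completes the proof. \qed

\section{Proof of Theorem~\ref{t3}}\label{sec:p3}

If $\theta=0$, then~\eqref{eq:gap} also fails for some small positive $\theta$, and an example for that value suffices. So assume that $\theta\in(0,1]$. We build costs that hold the agents on opposite sides of $\Xs$, where they feel a force toward its midpoint.

\subsection{The Costs}
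Let $p=1+1/\theta\ge2$ and $\lambda=\min\{1,\alpha_0/16\}$. For $x=(u,v)$, define
\[
F(u,v)=\max_{|a|,|b|\le1}\{au+bv-\psi(a,b)\},\qquad
\psi(a,b)=\max\{|a|,\lambda|b|^p\}+\lambda|b|^p+\lambda a^2,
\]
and set $f_1=F-2v$ and $f_2=F+2v$. These costs are convex and Lipschitz, and $f=F$.

Extend $\psi$ by $+\infty$ outside the square. If $z\in\partial F(x)$ and $z'\in\partial F(x')$, then $x\in\partial\psi(z)$ and $x'\in\partial\psi(z')$. The last two terms of $\psi$ give $\langle x-x',z-z'\rangle\ge c\|z-z'\|^p$. Thus $F$ is differentiable, and Assumption~\ref{a5}(a) holds with exponent $1/(p-1)=\theta$.

Since $\psi(0,0)=0$ and $\psi\ge|a|$, the function $F$ is non-negative and vanishes on $[-1,1]\times\{0\}$. Near this segment, taking $a=0$ gives $F\ge v^2/(8\lambda)$, and taking $b=0$ gives $F\ge(|u|-1)_+^2/(4\lambda)$. So the segment is $\Xs$, and Assumption~\ref{a5}(b) holds with $m=1/(16\lambda)\ge1/\alpha_0$.

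The gradient $(a,b)=\nabla F(u,v)$ is the maximizing pair. The one-sided derivatives of $\psi$ in $|b|$ lie between $\lambda p|b|^{p-1}$ and $2\lambda p|b|^{p-1}$. Hence $b$ has the sign of $v$, and
\begin{equation}\label{eq:b}
\min\Big\{1,\Big(\frac{|v|}{2\lambda p}\Big)^\theta\Big\}\le|b|\le\Big(\frac{|v|}{\lambda p}\Big)^\theta .
\end{equation}
Maximizing over $a$ with $b$ fixed gives
\begin{equation}\label{eq:a}
a=\sgn(u)\min\Big\{\frac{|u|}{2\lambda},\lambda|b|^p\Big\}\qquad\text{for }|u|\le1 .
\end{equation}

\subsection{Removing the Noise}
Write $x_i=(u_i,v_i)$ and $(a_i,b_i)=\nabla F(x_i)$. Let $\hat x=(x_1-x_2)/2$, $\hat e=(e_1-e_2)/2$, and $\eps(t)=\alpha(t)/\beta(t)$. Fix a large $T$, and define $N(T)=0$ and $N(t+1)=(1-\beta(t))N(t)+\beta(t)\hat e(t)$. In terms of
\[
(\bar U,\bar V)=\bar x+M,\qquad(\hat U,\hat V)=\hat x-N,
\]
the dynamics~\eqref{eq:X} read
\begin{align*}
\bar U(t+1)&=\bar U-\alpha\,\frac{a_1+a_2}2, & \hat U(t+1)&=(1-\beta)\hat U-\alpha\,\frac{a_1-a_2}2,\\
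\bar V(t+1)&=\bar V-\alpha\,\frac{b_1+b_2}2, & \hat V(t+1)&=(1-\beta)\hat V+\alpha\Big(2-\frac{b_1-b_2}2\Big),
\end{align*}
where the right sides are evaluated at time $t$.

The vectors $M(t)$ and $N(t)$ are centered Gaussian, with second moments at most $Ct^{-2\kappa}$ and $Ct^{-\mu}$. By a union bound, for large $T$ the event
\[
\mathcal T=\big\{\|M(t)\|\le t^{-\kappa}\ln t\ \text{ and }\ \|N(t)\|\le t^{-\mu/2}\ln t\ \text{ for all }t\ge T\big\}
\]
has probability at least $\frac12$. It is independent of $X(T)$. Note that $\mu/2>\kappa$ and $\mu/2>\frac14>\nu-\mu$.

\subsection{A Shrinking Trap}
Let $q_0=\nu-1+(1+\theta)(\nu-\mu)$, so that $t\alpha\eps^{1+\theta}$ is a constant multiple of $t^{-q_0}$. We have $0<q_0\le(1+\theta)(\nu-\mu)$, and the failure of~\eqref{eq:gap} means that $q_0<\kappa$. In particular, $q_0\le(1+\theta)\min\{\nu-\mu,\kappa\}$. We can therefore choose $q_1$ and $q_2$ with
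\[
0<q_1<\min\{\nu-\mu,\kappa\},\qquad q_0<q_2<\min\{\kappa,\ \nu-\mu+(1+\theta)q_1\}.
\]
Put $h_j(t)=t^{-q_j}$ for $j=1,2$. We claim that, for large $T$ and on $\mathcal T$, the bounds
\begin{equation}\label{eq:trap}
\eps\le\hat V\le4\eps,\qquad|\bar V|\le h_1,\qquad|\hat U|\le h_2/8,\qquad|\bar U|\le h_2
\end{equation}
pass from each time $t\ge T$ to time $t+1$.

Each of $\eps,h_1,h_2$ shrinks in one step by a factor of at least $1-1/t$, and $1/t=o(\beta)$. We also use the following observation. Suppose that $|y|\le h_j(t)$ and $|\zeta|\le1$. Then $|y-\alpha\zeta|\le h_j(t+1)$, provided that
\begin{equation}\label{eq:barrier}
|y|\ge h_j/2\quad\Longrightarrow\quad\zeta\sgn(y)\ge\frac{h_j}{t\alpha}.
\end{equation}
Indeed, $\alpha\le h_j/4$ for large $t$. If $|y|<h_j/2$, the new value is at most $3h_j/4$ in absolute value. Otherwise it is at most $(1-1/t)h_j$.

Assume~\eqref{eq:trap} at time $t$. On $\mathcal T$, the choice of exponents gives
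\[
|v_i-\bar V|\le h_1/4,\qquad|u_i-\bar U|\le h_2/4,\qquad\max_i|v_i|\ge\frac{|v_1-v_2|}2\ge\frac\eps2 .
\]
In particular, $|u_i|\le1$, so~\eqref{eq:a} applies. We check the four bounds in turn.
\begin{enumerate}[(a)]
\item The forcing term of $\hat V$ lies in $[\beta\eps,3\beta\eps]$. Hence $\eps(t)\le\hat V(t+1)\le4\eps(t)(1-\beta/4)$, and the first bound persists.

\item If $|\bar V|\ge h_1/2$, then both $v_i$ have the sign of $\bar V$, and $|v_i|\ge h_1/4$. By~\eqref{eq:b}, $|b_i|\ge h_1/\alpha_0$. For $\theta=1$ this uses $16\lambda\le\alpha_0$, and for $\theta<1$ it holds because $T$ is large. Since $t\alpha\ge\alpha_0$, condition~\eqref{eq:barrier} holds for $\bar V$.

\item By~\eqref{eq:b} and~\eqref{eq:a}, $|a_i|\le Ch_1^{1+\theta}$. As $\eps h_1^{1+\theta}=o(h_2)$, we get
\[
|\hat U(t+1)|\le(1-\beta)h_2/8+C\beta\eps h_1^{1+\theta}\le(1-\beta/2)h_2/8\le h_2(t+1)/8 .
\]

\item If $|\bar U|\ge h_2/2$, then both $u_i$ have the sign of $\bar U$, and $|u_i|\ge h_2/4$. Neither $a_i$ has the opposite sign, and one agent has $|v_i|\ge\eps/2$. By~\eqref{eq:b} and~\eqref{eq:a},
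\[
\frac{a_1+a_2}2\sgn(\bar U)\ge\min\Big\{\frac{h_2}{16\lambda},\ c\,\eps^{1+\theta}\Big\}\ge\frac{h_2}{t\alpha},
\]
where the last step uses $16\lambda\le\alpha_0$ and $q_2>q_0$. So~\eqref{eq:barrier} holds for $\bar U$.
\end{enumerate}
This proves the claim.

Finally, $X(T)$ has a positive density. With positive probability, its average $(\bar u,\bar v)$ and half-difference $(\hat u,\hat v)$ therefore satisfy
\[
\eps(T)<\hat v<4\eps(T),\qquad|\bar v|<h_1(T)/2,\qquad|\hat u|<h_2(T)/8,\qquad|\bar u|<h_2(T)/2 .
\]
This event is independent of $\mathcal T$. On their intersection, \eqref{eq:trap} holds at time $T$, and hence at all later times. Both agents then converge to $(0,0)$. \qed

\section{Conclusion}\label{sec:conc}
We have described which sets of interior optimizers the two-time-scale method can reach over Gaussian links. Sets of positive volume are always reached with positive probability. Under quadratic growth, sets of zero volume are avoided for every problem of regularity $\theta$ exactly when $\nu-\mu\ge1/(4+2\theta)$.

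Our results do not concern the mass on the relative boundary of $\Xs$, and our change of measure does not apply to quantization noise. It would also be interesting to know how large the dimension of the singular part of the law can be below the threshold, and whether the threshold disappears for sufficiently smooth costs.

\appendix
\section*{Appendix: Proof of Preliminaries}

\emph{Proof of Lemma~\ref{l1}.} Suppose that $\br^TU=0$. Assumption~\ref{a2} gives
\[
\langle U,(I-W(j))U\rangle_\br=\frac12\sum_{i,l}r_iW_{il}(j)\|U_i-U_l\|^2 .
\]
Summed over $B$ consecutive times, this is at least $c\Nr U^2$. Indeed, the union graph is connected, each of its edges has weight $r_iW_{il}(j)\ge\eta\min_ir_i$, and $\Nr U\le\max_{i,l}\|U_i-U_l\|$. Expanding the product, we get for large $t$
\begin{align*}
\Nr{A(t+B-1)\cdots A(t)U}^2&\le\Nr U^2-2\sum_{j=t}^{t+B-1}\beta(j)\langle U,(I-W(j))U\rangle_\br+C\beta^2(t)\Nr U^2\\
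&\le(1-c\beta(t))\Nr U^2 .
\end{align*}
Multiplying over consecutive windows, and bounding the norms of the remaining factors by one, proves the first claim.

The second claim follows from $s^{1-\mu}-t^{1-\mu}\ge(s/t)^{1-\mu}-1$. In the last sum, the terms with $j\le s/2$ contribute at most $se^{-c's^{1-\mu}}$ for some $c'>0$. For the other terms, use $j^{-a}\le2^as^{-a}$ and $s^{1-\mu}-j^{1-\mu}\ge(1-\mu)s^{-\mu}(s-j)$, and sum a geometric series. \qed

\medskip
\emph{Proof of Lemma~\ref{l2}.} View matrices as vectors with the Euclidean inner product, and let
\[
Z=\exp\Big(-\sum_t\langle\Sigma^{-1}H(t),E(t)\rangle-\frac12\sum_t\langle\Sigma^{-1}H(t),H(t)\rangle\Big).
\]
Conditioning one step at a time shows that the truncations of $Z$ form a martingale of mean one, and that their $a$-th moments are at most $e^{C(a^2+|a|)h}$ for every real $a$. Hence $Z>0$, $\E Z=1$, and $Z$ obeys the same moment bounds. Under the measure with density $Z$, the sequence $E+H$ has the original law of $E$. That is,
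\[
\Pr[E\in\mathcal D]=\E[Z\,1_{\{E+H\in\mathcal D\}}].
\]
H\"older's inequality applied to the right side gives the second bound. Applied to $1_{\{E+H\in\mathcal D\}}=(Z1_{\{E+H\in\mathcal D\}})^{1/q}Z^{-1/q}$, it gives the first. \qed

\medskip
\emph{Proof of Lemma~\ref{l3}.} Take $g\in\partial f_i(y)$. Convexity and Assumption~\ref{a5}(a) give
\[
f_i(y)\le f_i(w_i)+\langle g,y-w_i\rangle\le f_i(w_i)+\langle g_i,y-w_i\rangle+K\|y-w_i\|^{1+\theta}.
\]
Also, $f_i(w_i)\le f_i(z)+\langle g_i,w_i-z\rangle$. Combine the two inequalities, average with the weights $r_i$, and apply Jensen's inequality. \qed

\medskip
\emph{Proof of Lemma~\ref{l4}.} For $x\in\Ball(o,\ell/2)$, the continuous map $w\mapsto(x-o)-(\Psi(w)-w-o)$ sends $\Ball(0,\ell)$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Psi(w)=x$. Thus the image of $\Psi^{-1}(S)\cap\Ball(0,\ell)$ contains $S\cap\Ball(o,\ell/2)$. A $1$-Lipschitz map from $V$ to itself does not increase Lebesgue outer measure, and the claim follows. \qed

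\end{document}
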